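# Collision-Free Equilibria of Bearing-Based Entrapping Formations Under Arbitrary Distance Errors: An Excluded-Minor Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much distance estimation error a bearing-based entrapping formation can tolerate without inter-agent collisions. A stress matrix-based design is called safe if, for all positive multiplicative distance errors, its stress equations have a solution and no solution places two agents at one point. Suppose that the leaders are in general and convex position in $\mathbb R^d$, $d\ge2$, and that each follower has $d+1$ disjoint paths to them. It is proved that a design is safe if and only if all follower stresses are positive and the sensing graph excludes two kinds of rooted minors. With $d+1$ leaders, the only excluded minor is a rooted $K_{2,d+1}$. Safe designs also exclude blocked lines of sight, with a clearance bound whose exponent is optimal to within one. For unsafe designs, suitable velocity scale errors defeat every law that drives the stress residual to zero, however well the bearings are excited. For safe designs, a signum controller keeps all agents apart under scale errors, uncertainties and nondegenerate maneuvers of any known size, provided that each follower starts surrounded by its neighbors and its estimator starts near its own, possibly biased, limit.

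## 1 Introduction

In bearing-based target entrapping, agents surround a moving target while measuring directions rather than distances. Su, Yang, Zhu, Chen and Yu [1] combine a distance estimator with the stress matrix method of [2], so that the formation can rotate, scale and deform. Each follower thus works with displacements of correct direction and uncertain length. Their Proposition 1 excludes collisions when the initial control and estimation errors are small. Later works address convergence rates under excitation [3] and inconsistent measurements near the desired shape [4]. The question considered here is when the distance errors may be arbitrarily large. The main difficulty is that most pairs of agents do not sense each other.

The closest results come from graph drawing. Tutte [5] and Floater [6] show that suitably connected plane graphs with a convex boundary are embedded whenever each inner vertex is a positive average of its neighbors. For graphs already embedded in the plane, the exact conditions are given in [7]. Di Battista and Frati [8] bound the resolution of such drawings for maximal plane graphs.

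In three dimensions, embedding can fail even for a mesh with six vertices [9]. Alexa [10] proves that a 4-connected tetrahedral mesh with a suitable convex boundary is embedded, including its cells, if it has no $K_6$ or $K_{3,3,1}$ minor. That condition is only sufficient and applies only to meshes. To the best of our knowledge, no necessary and sufficient condition for distinct vertex positions was known in dimension three or higher.

The contributions are the following, under Assumptions 1 and 2 below.

**i)** The designs whose equilibria exist and are collision-free for all positive multiplicative distance errors are characterized in every dimension. One repelling link is enough to destroy this property, and so is either of two rooted minors.

**ii)** For all remaining designs, a clearance bound is proved for agents and lines of sight. It extends the type of bound in [8] to every safe graph in every dimension, and its exponent is optimal to within one.

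**iii)** The same criterion is shown to govern the closed loop when the relative velocities have unknown constant scale errors. The negative part concerns laws that null the stress residual. The positive part requires Conditions 1 and 2 and a suitably initialized estimator.

Several ideas are borrowed. Extracting a minor from the signs of a vector follows van der Holst [11]. Here it is applied to a truncated solution of the adjoint stress equations, with one constant factor lost per vertex as in [8]. In the plane, our obstructions correspond to the tripods and crosses of Robertson and Seymour [12]. The interpolation of weights in the controller is due to Floater and Gotsman [13].

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_1$ is the sum of absolute entries, and $|\cdot|$ is the largest absolute entry. The function $\operatorname{sgn}$ acts entrywise. For $x\in\mathbb R^d$, let $\bar x=(1,x)\in\mathbb R^{d+1}$. Points are in general position if any $d+1$ of them are affinely independent. A vertex set is connected if it induces a connected subgraph.

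## 2 Problem Formulation

The agent set $\mathcal V=\mathcal V_l\cup\mathcal V_f$ contains $n_l\ge d+1$ leaders and $n_f\ge1$ followers, where $d\ge2$ and $n=n_l+n_f$. The nominal positions $r_i\in\mathbb R^d$ are distinct. As in [1], the entrapping formation is $p_i^*=A(t)r_i+b(t)$, with its centroid at the target. The leaders satisfy $p_i=p_i^*$, and the followers obey

$$\dot p_i=v_i,\qquad \dot v_i=u_i+\Delta_i, \tag{1}$$

with measurable uncertainties $\Delta_i$.

The sensing graph $\mathcal G$ is undirected, with neighbor sets $\mathcal N_i$. Edges between leaders enter no follower's law and are discarded. The other edges are called *links* and carry stresses $l_{ij}=l_{ji}\ne0$. Let $L$ be the Laplacian with these weights and $L_{ff}$ its follower block. Write $p_{ij}=p_j-p_i$, $v_{ij}=v_j-v_i$, $\rho_{ij}=\|p_{ij}\|$ and $\varphi_{ij}=p_{ij}/\rho_{ij}$.

**Assumption 1.** $L_{ff}$ is positive definite, and $\sum_{j\in\mathcal N_i}l_{ij}(r_j-r_i)=0$ for all $i\in\mathcal V_f$.

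**Assumption 2.**

1. The leaders' nominal positions are in general position, and none lies in the convex hull of the others.
2. Each follower is joined to $d+1$ distinct leaders by paths that share only that follower.

**Remark 1.** Assumption 1 is required in [1]. Assumption 2(1) holds for any $d+1$ affinely independent leaders.

Assumption 2(2) is automatic if all the $r_i$ are in general position. Otherwise, Menger's theorem gives a set $Z\not\ni i$ of at most $d$ agents meeting all paths from some follower $i$ to the leaders. The component of $\mathcal G-Z$ containing $i$ indexes an invertible principal block of $L_{ff}$. Hence every affine function vanishing at the nominal positions of $Z$ vanishes at $r_i$, contrary to general position.

Follower $i$ holds distance estimates $\hat\rho_{ij}$ and forms $\hat p_{ij}=\hat\rho_{ij}\varphi_{ij}$. When the relative velocities vanish, the controller of [1] outputs zero exactly when the *stress residual* $\sum_jl_{ij}\hat p_{ij}$ is zero. For positive estimates, $\hat p_{ij}=c_{ij}p_{ij}$ with *range factors* $c_{ij}>0$. The factors are *reciprocal* if $c_{ij}=c_{ji}$ on links between followers.

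For invertible $A$, put $x_i=A^{-1}(p_i-b)$ and $\omega_{ij}=l_{ij}c_{ij}$. The residuals vanish exactly when

$$\sum_{j\in\mathcal N_i}\omega_{ij}(x_j-x_i)=0\quad(i\in\mathcal V_f),\qquad x_k=r_k\quad(k\in\mathcal V_l). \tag{2}$$

A solution of (2) is a *balanced configuration*. For positive weights, the maximum principle gives a unique solution $x(\omega)$, and it lies in the leaders' convex hull.

**Definition 1 (Safe Design).** The design $(\mathcal G,L)$ is *safe* if, for all range factors, a balanced configuration exists and no balanced configuration has two coincident agents.

Bearing sensors also need free lines of sight. Regard agents as points and links as closed segments. The *clearance* $\operatorname{cl}(x)$ is the least distance between two such objects that have no agent in common.

**Problem 1.** Determine the safe designs, bound their clearance, and maintain a positive clearance along the motion (1).

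## 3 Main Methods

This section introduces the graph obstructions, the estimator and the controller.

### 3.1 Obstructions in the sensing graph

The *hull* of a set of leaders means the convex hull of their nominal positions.

**Definition 2 (Twin and Cross).** Let $X_+$ and $X_-$ be disjoint, nonempty, connected sets of followers.

1. They form a *twin* if $\mathcal V\setminus(X_+\cup X_-)$ contains $d+1$ disjoint connected sets, each of which contains exactly one leader and is adjacent to both $X_+$ and $X_-$.
2. They form a *cross* if there are disjoint leader sets $S_+$ and $S_-$ with intersecting hulls such that every leader in $S_\pm$ is adjacent to $X_\pm$.

A twin is a $K_{2,d+1}$ minor whose larger side is rooted at leaders. A cross is impossible when $n_l=d+1$.

### 3.2 Distance estimator with velocity scale errors

Range factors can persist under any amount of excitation. Suppose that follower $i$ obtains $\varphi_{ij}$, $\dot\varphi_{ij}$ and $\hat v_{ij}=c_{ij}v_{ij}$, with unknown constants $c_{ij}>0$. With $\Pi_{ij}=I_d-\varphi_{ij}\varphi_{ij}^{\mathrm T}$ and $k_1>0$, the estimator of [1] takes the following form in $\mathbb R^d$:

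$$\dot{\hat\rho}_{ij}=\varphi_{ij}^{\mathrm T}\hat v_{ij}-k_1\big(\hat\rho_{ij}\|\dot\varphi_{ij}\|-\|\Pi_{ij}\hat v_{ij}\|\big). \tag{3}$$

**Lemma 1.** While $\rho_{ij}>0$, the mismatch $\eta_{ij}=\hat\rho_{ij}-c_{ij}\rho_{ij}$ satisfies $\dot\eta_{ij}=-k_1\|\dot\varphi_{ij}\|\eta_{ij}$. If $\dot\varphi_{ij}(0)\ne0$, the initialization $\hat\rho_{ij}(0)=\|\Pi_{ij}\hat v_{ij}(0)\|/\|\dot\varphi_{ij}(0)\|$ gives $\eta_{ij}\equiv0$.

*Proof.* Substitute $\dot\rho_{ij}=\varphi_{ij}^{\mathrm T}v_{ij}$ and $\Pi_{ij}v_{ij}=\rho_{ij}\dot\varphi_{ij}$. ∎

Thus $|\eta_{ij}|$ never increases. Persistent excitation sends it to zero, so the estimate tracks $c_{ij}\rho_{ij}$ rather than $\rho_{ij}$.

### 3.3 Estimation-based controller

The following conditions involve a known constant $\Lambda\ge1$.

*Condition 1:* $A$ and $b$ are $C^2$, and $A(t)$ is invertible. The norms of $A$, $A^{-1}$, $\dot A$, $\ddot A$, $\ddot b$, $\Delta_i$ and $v_{ij}(0)$ are at most $\Lambda$.

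*Condition 2:* Neighbors start at distinct positions, and each follower selects weights $w_{ij}^0\in[1/\Lambda,1]$ with $\sum_jw_{ij}^0\hat p_{ij}(0)=0$.

For positive estimates, such weights exist for some $\Lambda$ exactly when the follower is *surrounded*, meaning that a combination of its bearings with positive coefficients vanishes. The follower may be far from its desired position.

Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=\dot\chi(0)=0$ and $\chi(t)=1$ for $t\ge1$. Let $w_{ij}=(1-\chi)w_{ij}^0+\chi l_{ij}$. With positive constant gains $k_p$, $k_\Delta$ and $\xi_i$, the controller is

$$u_i=k_\Delta\xi_i\operatorname{sgn}(s_i),\qquad s_i=\sum_{j\in\mathcal N_i}\big[(k_pw_{ij}+\dot w_{ij})\hat p_{ij}+w_{ij}\hat v_{ij}\big]. \tag{4}$$

## 4 Safety and Stability Analysis

We begin with the clearance of balanced configurations. For positive weights and $i\in\mathcal V_f$, put $P_{ij}=\omega_{ij}/\sum_{k\in\mathcal N_i}\omega_{ik}$ if $j\in\mathcal N_i$, and $P_{ij}=0$ otherwise. Let $q$ be the smallest nonzero $P_{ij}$.

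**Theorem 1.** Under Assumption 2, suppose that $\mathcal G$ has no twin and no cross. There is a constant $K$, depending only on the leaders' nominal positions, such that all positive weights, symmetric or not, satisfy

$$\operatorname{cl}(x(\omega))\ge\frac1K\Big(\frac qK\Big)^{n_f}. \tag{5}$$

*Proof.* For each pair of possibly empty leader sets $S_\pm$ with disjoint hulls, choose $f\in\mathbb R^{d+1}$ with $\pm f^{\mathrm T}\bar r_k\ge1$ on $S_\pm$. Let $H\ge1$ bound the norms of these finitely many vectors. If the positive and negative supports of $y\in\mathbb R^{\mathcal V_l}$ have disjoint hulls, then

$$\|y\|_1\le H\Big\|\sum_{k\in\mathcal V_l}y_k\bar r_k\Big\|. \tag{6}$$

Put $R=\max_{k\in\mathcal V_l}\|\bar r_k\|\ge1$ and $K=2HR$.

The clearance equals $\|z\|$ for some $z=\sum_j\beta_jx_j$, where the positive and negative parts of $\beta$ each have total mass one. Their supports $U_+$ and $U_-$ are disjoint, and each is one agent or the two ends of a link. In particular, each contains at most one leader.

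Since $I-P_{ff}$ is invertible, there is a unique $\mu\in\mathbb R^{\mathcal V}$ with

$$\mu_j=\beta_j+\sum_{i\in\mathcal V_f}\mu_iP_{ij},\qquad j\in\mathcal V. \tag{7}$$

Multiplying by $\bar x_j$, summing, and using $\sum_jP_{ij}\bar x_j=\bar x_i$ gives

$$\sum_{k\in\mathcal V_l}\mu_k\bar r_k=(0,z). \tag{8}$$

Order the followers so that their values $|\mu_i|$ are $\tau_1\ge\dots\ge\tau_{n_f}$, and put $\zeta_m=\|z\|+\sum_{h>m}\tau_h$. We claim that

$$q\tau_m\le HR\,\zeta_m,\qquad m=1,\dots,n_f. \tag{9}$$

Suppose that (9) fails for some $m$. Then $q\tau_m>\zeta_m\ge0$. Let $B$ consist of the first $m$ followers, and partition it into $X_\pm=\{i\in B:\pm\mu_i>0\}$. For $j\notin B$, define

$$y_j=\beta_j+\sum_{i\in B}\mu_iP_{ij}=\mu_j-\sum_{i\in\mathcal V_f\setminus B}\mu_iP_{ij}. \tag{10}$$

*Step 1: If $X_\pm$ is nonempty, it is connected and adjacent to every vertex of $U_\pm\setminus X_\pm$.*

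Suppose that a component $X$ of $X_+$ misses $U_+$. Summing (7) over $X$ yields

$$\sum_{i\in X}\mu_i\sum_{j\notin X}P_{ij}=\sum_{j\in X}\beta_j+\sum_{i\in\mathcal V_f\setminus X}\mu_i\sum_{j\in X}P_{ij}.$$

Some link leaves $X$, so the left side is at least $q\tau_m$. On the right, the first sum and the terms from $X_-$ are nonpositive. The terms from $X_+\setminus X$ vanish, and the remaining terms total at most $\zeta_m$. This contradicts $q\tau_m>\zeta_m$.

Hence every component of $X_+$ meets $U_+$. The assertion follows because $U_+$ is one vertex or two adjacent vertices. The argument for $X_-$ is symmetric.

*Step 2: $|y_j|<q\tau_m$ for every $j\notin B$.*

For a follower $j$, (10) and $P_{jj}=0$ give $|y_j|\le\zeta_m<q\tau_m$.

For the leaders, let $S_\pm=\{k\in\mathcal V_l:\pm y_k>0\}$. By (10), each leader in $S_\pm$ is adjacent to $X_\pm$ or belongs to $U_\pm$. Suppose that the hulls of $S_+$ and $S_-$ meet. If $X_+$ were empty, $S_+\subseteq U_+$ would be a single leader in the hull of others, contrary to Assumption 2(1). So $X_+$ is nonempty, and likewise $X_-$. By Step 1 they form a cross, which is excluded.

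The two hulls are therefore disjoint. Now (6), (8) and (10) give

$$\sum_{k\in\mathcal V_l}|y_k|\le H\Big(\|z\|+R\sum_{h>m}\tau_h\Big)\le HR\,\zeta_m<q\tau_m.$$

*Step 3: $X_+$ and $X_-$ form a twin.*

Take the paths of Assumption 2(2) from a follower in $B$. Stop each at its first leader, and keep only the part after its last vertex in $B$. This gives $d+1$ disjoint paths outside $B$, each containing exactly one leader and starting at a neighbor of $B$.

Let $j\notin B$ be adjacent to $X_+$. If $j$ were neither in $U_-$ nor adjacent to $X_-$, then (10) would give $y_j\ge q\tau_m$, contradicting Step 2. So $j$ is in $U_-$ or adjacent to $X_-$. The same holds with the signs exchanged.

If $X_-$ were empty, the $d+1\ge3$ starting vertices would all lie in $U_-$, which has at most two elements. Hence $X_-$ is nonempty, and likewise $X_+$. By Step 1 and the preceding paragraph, every vertex outside $B$ that is adjacent to $B$ is adjacent to both sets. The $d+1$ paths thus exhibit a twin. This contradiction proves (9).

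From (9), $\zeta_{m-1}=\zeta_m+\tau_m\le(K/q)\zeta_m$. Therefore

$$\|z\|=\zeta_{n_f}\ge(q/K)^{n_f}\zeta_0.$$

It remains to bound $\zeta_0$. By (7), $\sum_{j\in\mathcal V_f}|\beta_j|\le2\sum_h\tau_h\le2\zeta_0$. On the leaders, $\beta$ has at most one entry of each sign, so (6) applies. Since $\sum_j\beta_j\bar x_j=(0,z)$ and $\|\bar x_j\|\le R$,

$$\sum_{k\in\mathcal V_l}|\beta_k|\le H\Big(\|z\|+2R\sum_h\tau_h\Big)\le K\zeta_0.$$

Thus $2=\|\beta\|_1\le2K\zeta_0$, and (5) follows. ∎

The next theorem shows that neither the positivity nor the excluded minors can be relaxed.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

1. The design is safe.
2. The requirements of Definition 1 hold for all reciprocal range factors.
3. Every link has positive stress, and $\mathcal G$ has no twin and no cross.

*Proof.* Theorem 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Suppose that statement 3 fails. We construct reciprocal factors that violate Definition 1.

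*Case 1: some $l_{ij}<0$.* Give this link the factor $\theta$ and all others the factor one. Let $g\ne0$ be the follower part of the vector with entries $1$ at $i$, $-1$ at $j$, and zero elsewhere. Let $D$ have rows $(x_k-r_k)^{\mathrm T}$, $k\in\mathcal V_f$. Then (2) becomes

$$L_{ff}D+(\theta-1)l_{ij}\,g\,(x_i-x_j)^{\mathrm T}=0.$$

Multiplication by $g^{\mathrm T}L_{ff}^{-1}$ gives

$$\big[1+(\theta-1)l_{ij}\,g^{\mathrm T}L_{ff}^{-1}g\big](x_i-x_j)=r_i-r_j\ne0.$$

Hence no balanced configuration exists at $\theta=1+(|l_{ij}|\,g^{\mathrm T}L_{ff}^{-1}g)^{-1}$. As $\theta$ approaches this value, the link length tends to infinity.

*Case 2: all stresses are positive, and $X_\pm$ form a twin or a cross.* It suffices to find symmetric positive weights that produce a collision, since one can then take $c_{ij}=\omega_{ij}/l_{ij}$.

For a twin, let $S_+=S_-$ be its $d+1$ leaders, and let $Z_k$ be its connected set containing leader $k$. Their centroid is a convex combination of them with positive coefficients.

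For a cross, let $Z_k=\{k\}$. Write a common point of the two hulls as a convex combination of each set, and discard leaders with zero coefficient. The remaining set $S_+\cup S_-$ is affinely dependent. It thus has at least $d+2$ elements and affinely spans $\mathbb R^d$.

In both cases the affine spans of $S_+$ and $S_-$ meet, and their direction spaces sum to $\mathbb R^d$. We can therefore perturb the coefficients to obtain affine functions $\alpha_k^\pm(y)$, positive on a closed ball $\mathcal B$ centered at $0\in\mathbb R^d$, with

$$\sum_{k\in S_\pm}\alpha_k^\pm(y)=1,\qquad \sum_{k\in S_+}\alpha_k^+(y)r_k-\sum_{k\in S_-}\alpha_k^-(y)r_k=y. \tag{11}$$

For $y\in\mathcal B$ and $0<\varepsilon\le1$, assign symmetric weights as follows:

- $1/\varepsilon$ on a spanning tree of each of $X_+$, $X_-$ and the sets $Z_k$;
- $\alpha_k^\pm(y)$ on one link from $X_\pm$ to $Z_k$, for each $k\in S_\pm$;
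- $\varepsilon$ on every other link.

The balanced configuration minimizes $\sum\omega_{ij}\|x_i-x_j\|^2$ with the leaders fixed. Placing each $Z_k$ at $r_k$, and all other followers at one fixed point, bounds this minimum independently of $\varepsilon$ and $y$. So every tree link has length $O(\sqrt\varepsilon)$, uniformly in $y$.

Fix $a_\pm\in X_\pm$ and sum (2) over $X_\pm$. The internal terms cancel and all positions lie in the leaders' hull, so

$$x_{a_\pm}=\sum_{k\in S_\pm}\alpha_k^\pm(y)r_k+O(\sqrt\varepsilon).$$

By (11), the continuous map $F(y)=x_{a_+}-x_{a_-}$ equals $y+O(\sqrt\varepsilon)$, uniformly on $\mathcal B$. For small $\varepsilon$, the map $y\mapsto y-F(y)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a point with $F(y)=0$, where $a_+$ and $a_-$ coincide. ∎

Theorems 1 and 2 show that a design which excludes collisions for all factors also excludes blocked and crossing lines of sight. In the plane, the criterion gives a converse to Tutte's theorem.

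**Corollary 1.** Let $d=2$, and let Assumptions 1 and 2 hold. The design is safe if and only if all link stresses are positive and $\mathcal G$ can be drawn without crossings in the leaders' polygon, with each leader at its own corner.

*Proof.* For a safe design, Theorems 1 and 2 provide positivity and the drawing. Conversely, suppose that a drawing exists. A twin, together with an outside vertex joined to its three leaders, would give a planar graph with a $K_{3,3}$ minor. In a cross, two corners from $S_+$ alternate with two from $S_-$, since otherwise a line separates the sets. Then $X_\pm$ would provide disjoint paths joining alternating boundary points of a disc. Both are impossible, so Theorem 2 applies. ∎

The formations that admit a safe design can also be identified.

**Proposition 1.** Let all the $r_i$ be in general position. A safe design satisfying Assumption 1 exists if and only if every follower lies in the interior of the leaders' hull. In that case, $n_l+(d+1)(n_f-1)$ links suffice.

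*Proof.* Case 1 above uses only Assumption 1, so a safe design has positive stresses. Its followers then lie in the leaders' hull, and general position excludes the boundary.

For the converse we use the standard stacking construction. Join the first follower to all leaders, with positive balancing stresses. The cones from it over the facets triangulate the hull.

Each further follower $i$ lies in the interior of a current simplex $Q$, say $r_i=\sum_{j\in Q}\alpha_jr_j$ with positive coefficients summing to one. Join $i$ to the vertices of $Q$ and subdivide $Q$. Set $l_{ij}=\varepsilon\alpha_j$, and subtract $\varepsilon\alpha_j\alpha_k$ from the stress of each link $jk$ of $Q$. The new follower is balanced, and the force on a follower $j\in Q$ changes by

$$\varepsilon\alpha_j\Big[(r_i-r_j)-\sum_{k\in Q}\alpha_k(r_k-r_j)\Big]=0.$$

For small $\varepsilon$ all stresses stay positive, so Assumption 1 holds.

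Now take arbitrary positive weights. The first follower lies in the interior of the hull. A later follower $i$, together with those subsequently inserted in its simplex $Q$, forms a connected set whose outside neighbors are exactly the vertices of $Q$. So $x_i$ is a convex combination of their positions with positive coefficients. By induction, each insertion subdivides a simplex of a triangulation at an interior point. Hence no two agents coincide. ∎

Consequently, tolerance of arbitrary distance errors requires every vertex of the formation's convex hull to be a leader. We now turn to the closed loop.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let the followers use the estimator (3).

1. Suppose that the design is not safe. There are constant reciprocal factors with the following property. Along any motion satisfying Condition 1 in which all $\eta_{ij}$ and all stress residuals tend to zero, the distance between some two agents tends to zero. If a link has negative stress, the factors can be chosen so that no such motion exists.
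2. Suppose that the design is safe, and let $\kappa,\Lambda\ge1$. There are gains in (4) and constants $\eta_0,c_c>0$ with the following property. For all constant factors in $[1/\kappa,\kappa]$, under Conditions 1–2 and $|\eta_{ij}(0)|\le\eta_0$, every maximal Filippov solution is defined for all $t\ge0$ and satisfies $\operatorname{cl}(p(t))\ge c_c$. If moreover all $\eta_{ij}\to0$, then $p_i-Ax_i(\omega)-b\to0$, where $\omega_{ij}=l_{ij}c_{ij}$. For $c_{ij}\equiv1$, this limit is the entrapping formation.

*Proof.* For statement 1, take the factors constructed in Theorem 2. Along such a motion, the sums in (2) tend to zero at $x=A^{-1}(p-b)$. They are affine in the follower positions, and the image of an affine map is closed. Thus (2) has a solution, which is impossible in Case 1. In Case 2 the affine map is invertible, so $x(t)\to x(\omega)$. This configuration has a coincident pair, and $A$ is bounded.

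For statement 2, let $C$ denote constants depending only on the design, $r$, $\chi$, $\kappa$ and $\Lambda$. The weights $\omega_{ij}(t)=w_{ij}(t)c_{ij}$ lie in a fixed interval $[\omega_-,\omega_+]$ with $\omega_->0$. Let $W(t)$ be the follower block of their Laplacian. The matrices $W$, $\dot W$ and $\ddot W$ are uniformly bounded, and so is $W^{-1}$ by compactness.

Define $p_i^\circ=Ax_i(\omega(t))+b$. Then $|\ddot p^\circ|\le C$. Theorem 1 and $\|A^{-1}\|\le\Lambda$ give a constant $c_c>0$ with $\operatorname{cl}(p^\circ)\ge2c_c$.

Let $\delta$ have rows $(p_i-p_i^\circ)^{\mathrm T}$, $i\in\mathcal V_f$, and put

$$e=W\delta,\qquad \sigma=k_pe+\dot e.$$

Take $k_p\ge1$ and $\eta_0=1/k_p$. Since $e_i=-\sum_j\omega_{ij}p_{ij}$,

$$s_i+\sigma_i=\sum_j(k_pw_{ij}+\dot w_{ij})\eta_{ij}\varphi_{ij}.$$

Hence $|s+\sigma|\le\nu(t):=Ck_p\max_{i,j}|\eta_{ij}(t)|$, and $\nu$ is nonincreasing by Lemma 1. Conditions 1–2 and $\dot\chi(0)=0$ give $|e(0)|\le C\eta_0$ and $|\dot e(0)|\le C$. So there is a constant $M$, independent of the gains, that exceeds $\nu(0)$, $|\sigma(0)|$ and $k_p|e(0)|$.

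Consider an initial time interval on which $|\sigma|\le2M$. There, $\dot e=-k_pe+\sigma$ gives $|e|\le2M/k_p$ and $|\dot e|\le4M$. Thus $|\delta|\le C/k_p$ and $|\dot\delta|\le C$. Fix $k_p$ so large that $\|\delta_i\|\le c_c/2$. Then $\operatorname{cl}(p)\ge c_c$ on this interval. Moreover,

$$\dot\sigma=Wu+\psi,\qquad \psi=k_p\dot e+\ddot W\delta+2\dot W\dot\delta+W(\Delta-\ddot p_f^\circ), \tag{12}$$

and $|\psi|\le C_1k_p$ for a constant $C_1$ independent of the gains.

Let $h_i$ be the graph distance from $i$ to the leaders. Put $\lambda=\omega_-/(2n\omega_+)$ and $\xi_i=1-\lambda^{h_i}$, so that $\xi$ vanishes on the leaders. Each follower has a neighbor one step closer to the leaders, and therefore

$$\sum_j\omega_{ij}(\xi_i-\xi_j)\ge\omega_-\lambda^{h_i-1}-n\omega_+\lambda^{h_i}\ge\tfrac12\omega_-\lambda^n. \tag{13}$$

Choose $k_\Delta$ with $\tfrac12k_\Delta\omega_-\lambda^n\ge C_1k_p+1$.

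If an entry satisfies $|\sigma_{ia}|>\nu$, then $u_{ia}=-k_\Delta\xi_i\operatorname{sgn}(\sigma_{ia})$. Every Filippov selection satisfies $|u_{ja}|\le k_\Delta\xi_j$. By (12) and (13),

$$\frac{d}{dt}|\sigma_{ia}|\le-1\quad\text{for almost all }t\text{ with }|\sigma_{ia}(t)|>\nu(t). \tag{14}$$

Thus $|\sigma|$ never exceeds $M$, and the bounds above hold throughout the solution. The clearance stays at least $c_c$ and the accelerations and mismatches are bounded, so the solution exists for all time.

If all $\eta_{ij}\to0$, then $\nu\to0$, and (14) gives $\sigma\to0$. Hence $e\to0$ and $\delta\to0$. Finally, $w_{ij}=l_{ij}$ for $t\ge1$, and $x(\omega)=r$ when all factors equal one. ∎

**Remark 2.** In statement 2, only the mismatch $\eta_{ij}$ must be small, and Lemma 1 removes it whenever $\dot\varphi_{ij}(0)\ne0$. The actual error $\hat\rho_{ij}-\rho_{ij}$ may be large at all times. Statement 1 does not cover laws that recalibrate the sensors or leave a nonzero stress residual. As in Proposition 1 of [1], collisions with the target are not considered.

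## 5 Numerical Examples

All values below are obtained in closed form.

### 5.1 A design with repelling links

The example in [1] has leaders at $(2,0)$, $(1,1)$, $(1,-1)$ and followers $4,\dots,7$ at $(0,1)$, $(0,-1)$, $(-1,1)$, $(-1,-1)$. Up to a common factor, its link stresses are

$$l_{24}=l_{35}=4,\quad l_{46}=l_{57}=2,\quad l_{67}=1,\quad l_{45}=\tfrac12,\quad l_{14}=l_{15}=l_{27}=l_{36}=-1.$$

Here the printed value $0.2714$ is read as $0.274$, as balance requires.

Give attracting links the factor $1-\varepsilon$ and repelling links the factor $1+\varepsilon$, and put $\theta=(1+\varepsilon)/(1-\varepsilon)$. The mean abscissas $a$ of followers 4, 5 and $a'$ of followers 6, 7 satisfy

$$(6-\theta)a-2a'=4-2\theta,\qquad -2a+(2-\theta)a'=-\theta.$$

Thus $a=2(\theta-1)(\theta-4)/(\theta^2-8\theta+8)$, which diverges at $\theta=4-2\sqrt2$, that is, at $\varepsilon\approx0.079$. Distance errors below 8% can move the balanced configuration arbitrarily far from the target.

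### 5.2 A twin and its repair

Join followers 4 and 5 to three leaders with stresses $(2,1,1)$ and $(1,2,1)$. Factors in $[1/\sqrt2,\sqrt2]$ turn both weight vectors into $(\sqrt2,\sqrt2,1)$. The two followers then coincide, and neither senses the other.

Now replace link $(1,5)$ by $(4,5)$ and take

$$l_{14}=5,\quad l_{24}=1,\quad l_{34}=2,\quad l_{45}=4,\quad l_{25}=3,\quad l_{35}=1.$$

These stresses balance the same nominal formation with the same number of links. By Corollary 1, the new design is safe.

### 5.3 Sharpness of the clearance exponent

Take $d+1$ leaders and a path of $m=n_f\ge2$ followers attached at one end to leader 1. Join every follower to the other $d$ leaders, use unit stresses, and let $r$ be the balanced configuration. In a twin, the connected set containing leader 1 would be an initial segment of this path, so it could not be adjacent to both $X_+$ and $X_-$. The design is therefore safe.

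Let each follower overestimate the distance to its successor by the factor $\kappa\ge1$, so that $q=1/(\kappa+d+1)$. By symmetry, the followers lie on the segment from leader 1 to the centroid of the other leaders. Let $a_k\in[0,1]$ be the barycentric coordinate of the $k$th follower with respect to leader 1, and put $a_0=1$. Then

$$a_{k-1}-a_k=\kappa(a_k-a_{k+1})+d\,a_k\quad(k<m),\qquad a_{m-1}-a_m=d\,a_m.$$

Hence $0\le a_{m-1}-a_m\le\kappa^{1-m}$, and the clearance is $O(q^{n_f-1})$ as $\kappa\to\infty$. In every dimension, the exponent of $q$ in (5) cannot be lowered below $n_f-1$.

## 6 Conclusion

This paper has determined, under Assumptions 1 and 2, which stress matrix-based entrapping formations retain collision-free equilibria under all positive multiplicative distance errors. They are exactly those with positive link stresses and with no twin or cross. Their clearance obeys a bound whose exponent is optimal to within one, and a signum controller maintains a positive clearance under the conditions of Theorem 3. For every other design, some velocity scale errors make it impossible to null the stress residual and keep the agents uniformly apart once the estimator settles. Finding the largest error that a given unsafe design tolerates remains open.
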